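# How Many Linear Programs Does a Safe Linear Bandit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Thompson sampling solves one linear program per round. Its extension to unknown constraints, the R-COLTS method of Gangrade and Saligrama, solves $\Theta(\log T)$. We ask whether the extra programs are needed, by this or any other method, and determine the trade-off for contextual safe linear bandits in $\mathbb R^d$. If the average number of programs allowed per round lies strictly between $k$ and $k+1$, then the minimax sum of regret and risk is $\widetilde\Theta(T^{\frac12+\frac1{2k+4}})$ for $1\le k<d$, and $\widetilde\Theta(\sqrt T)$ for $k\ge d$. On strictly feasible instances with gap-to-margin ratio $\mathcal R$, the factor $T^{1/(2k+4)}$ is replaced by its minimum with $\mathcal R^{1/(k+1)}$. The upper bounds need no instance information and use $k+o(1)$ programs per round. The lower bound holds for every learner that accesses its action sets through a solver.

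## 1 Introduction

In a safe linear bandit (SLB), a learner maximises an unknown linear reward $\theta_*^\top a$ under unknown linear constraints $\Phi_*a\le\alpha$, and sees noisy values of both at the actions it plays. In the contextual problem, each round $t$ brings a new convex domain $\mathcal A_t$ with its own best safe action $a_t^*$. Soft enforcement asks for control of the *regret* and the *risk*,

$$
\mathbf R_T=\sum_{t\le T}\big(\theta_*^\top(a_t^*-a_t)\big)_+,\qquad \mathbf S_T=\sum_{t\le T}\Big(\max_i(\Phi_*a_t-\alpha)^i\Big)_+ .
$$

Gangrade and Saligrama [GS25] gave the first efficient methods for this problem, under the name constrained linear Thompson sampling (COLTS). Their resampling method, R-COLTS, solves $\Theta(\log T)$ randomly perturbed programs per round and plays the best solution. It attains $\widetilde O(\sqrt{d^3T})$ regret and risk on every feasible instance. Their one-program method, E-COLTS, needs strict feasibility and an exploration policy, and its regret bound grows linearly with a gap-to-margin ratio $\mathcal R$.

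Without unknown constraints, one program per round already gives $\widetilde O(\sqrt{d^3T})$ regret [AG13, AL17]. So is resampling a feature of one design, or a cost of safety itself? And what does each additional program buy?

On a fixed domain the question is degenerate, because one solution can be replayed for many rounds, as in the rarely switching method of [APS11]. We therefore study changing domains.

**Contributions.** The price of working with $k<d$ programs per round is the factor

$$
\Psi_k:=\min\big\{\mathcal R^{1/(k+1)},\;T^{1/(2k+4)}\big\},
$$

where $\mathcal R=\infty$ if only feasibility is assumed. In that case the optimal rates are $T^{2/3},T^{5/8},T^{3/5},\dots$ for $k=1,2,3,\dots$

- **Audited-COLTS** (A-COLTS) solves $k+o(1)$ programs per round on average and attains $\Psi_k\cdot\widetilde O(\sqrt{d^3T})$ regret and risk. It needs no safe action, exploration policy or knowledge of $\mathcal R$ (Theorem 5).
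- **A simplex design** attains the rate $\sqrt T$ with $d+o(1)$ programs per round (Theorem 6).
- **A matching lower bound** of order $\Psi_k\sqrt T$ holds for $k<d$, against every learner whose average number of programs is bounded away from $k+1$ from below (Theorem 8).

It follows that $\Theta(\log T/\log\log T)$ programs per round are necessary and sufficient for a guarantee of the form $\mathrm{poly}(d,\log T)\sqrt T$ in all dimensions.

| Method | Domains | Assumption | Programs per round | $\mathbf R_T+\mathbf S_T$ |
|---|---|---|---|---|
| E-COLTS [GS25] | fixed | safety margin $\Gamma>0$ | $1$ | $\mathcal R\sqrt T+\Gamma^{-4}$ |
| R-COLTS [GS25] | changing | feasibility | $\Theta(\log T)$ | $\sqrt T$ |
| **A-COLTS** | changing | feasibility | $k+o(1)$ | $\Psi_k\sqrt T$ |
| **Simplex design** | changing | feasibility | $d+o(1)$ | $\sqrt T$ |
| **Lower bound** | i.i.d. | $k<d$ | $k+1-\Omega(1)$ | $\Psi_k\sqrt T$ |

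*Table 1. Rates up to logarithms and powers of $d$. Program counts in the last three rows are averages over rounds.*

**Technical Innovations.** The results rest on three ideas.

A) *Audits.* We run R-COLTS in a vanishing fraction of rounds, chosen at random. The action it would have played then serves as a comparator in every round, although it is rarely computed.

B) *Balanced noise.* The design of [GS25] couples the noise across constraints. We also couple it across resamples, so that the $k$ perturbations sum to zero. Inflating them by a factor $\sigma$ then lowers the chance of losing optimism to $\sigma^{1-k}$.

C) *Blind spots.* A convex program can detect a new vertex of the domain only within a half-space of directions. With $k$ programs and $k$ hidden coordinates, some direction is always left unexamined.

### 1.1 Related Work

**Safe Bandits.** Hard enforcement, which starts from a known safe action, is studied in [AAT19, PGB24], and soft enforcement in [GCS24, GS25]. We take the coupled perturbation, local optimism and best-of-many resampling from [GS25]. Chen et al. [CGS22] show that single-sample Thompson sampling fails in safe multi-armed bandits, which is a statement about one algorithm. Zhou [Zho26] removes strict feasibility in linear constrained MDPs using many planning calls per episode. We know of no earlier lower bound on the number of programs that soft enforcement requires.

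**Thompson Sampling.** Charging regret to an action that is played with some probability goes back to [AG13, AL17], and our audits adapt this argument. Taking the best of several samples to boost optimism appears in [OI19]. For $k=2$, our noise is the antithetic pair that Kitamura et al. [KLS26] use without constraints. Gopalan [Gop27] attains the minimax rate with one oracle call per round on a fixed, unconstrained domain.

**Oracle Complexity.** Trade-offs between regret and oracle calls are known in full-information online learning [HK16, AHR26, Agg26]. Hiding a random vertex from an oracle is a classical device in high-dimensional convex geometry [BGK+01]. Our obstruction already appears in dimension two, and it disappears when the constraints are known.

## 2 Problem Definition and Background

*Notation.* We write $\|a\|_V=\|V^{1/2}a\|$, and $\Phi^i$ for the $i$th row of $\Phi$. The symbol $\widetilde O$ hides logarithms of $T,m,k$ and $1/\delta$.

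**Setup.** The learner knows $T$, $\alpha\in\mathbb R^m$ and $\delta\in(0,1/5]$, but not $\theta_*\in\mathbb R^d$ or $\Phi_*\in\mathbb R^{m\times d}$. Let $g(a)=\max_i(\Phi_*a-\alpha)^i$, and call $a$ *safe* if $g(a)\le0$. Each domain $\mathcal A_t$ is compact and convex, and contains a safe action. Write

$$
v_t=\theta_*^\top a_t^*,\qquad \Delta_t(a)=v_t-\theta_*^\top a,\qquad \Gamma(a)=(-g(a))_+
$$

for the optimal value, the reward gap and the safety margin. For $\mathcal R\ge1$, an instance is *$\mathcal R$-conditioned* if every $\mathcal A_t$ contains some $a$ with $\Gamma(a)>0$ and $1+\Delta_t(a)/\Gamma(a)\le\mathcal R$. Every instance counts as $\infty$-conditioned.

**Play.** In round $t$, the environment picks $\mathcal A_t$, possibly depending on earlier rounds, and reveals one arbitrary *default* point of it. The learner obtains any further information about $\mathcal A_t$ by solving programs, which it may choose adaptively. It then plays $a_t\in\mathcal A_t$, and observes $\theta_*^\top a_t$ and $\Phi_*a_t$ with additive noise.

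**Programs.** A *program* is a polyhedral concave function $f:\mathbb R^d\to\mathbb R\cup\{-\infty\}$. Equivalently, it is a linear objective with any number of linear constraints and auxiliary variables. The solver returns the lexicographically largest maximiser of $f$ over $\mathcal A_t$, or reports infeasibility if $f\equiv-\infty$ there. Our upper bounds hold under any tie-breaking rule.

A learner has *budget* $\kappa$ if, on every instance, it solves at most $\kappa T$ programs in expectation.

**Standard Assumptions.** All actions, $\theta_*$, and all rows of $\Phi_*$ have norm at most $1$. Each noise coordinate is conditionally centred and $1$-subGaussian. In particular, one round contributes at most $2$ to each of $\mathbf R_T$ and $\mathbf S_T$.

**Background on Linear Regression.** Let $V_t=I+\sum_{s<t}a_sa_s^\top$, and let $\hat\theta_t,\hat\Phi_t$ be the corresponding ridge estimates. Define

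$$
\hat g_t(a)=\max_i(\hat\Phi_ta-\alpha)^i,\qquad \omega=1+\sqrt{2\log((m+1)/\delta)+d\log(1+T/d)}.
$$

**Lemma 1** ([APS11, Theorem 2 and Lemma 11]). *We always have $\sum_{t\le T}\|a_t\|^2_{V_t^{-1}}\le2d\log(1+T/d)$. With probability at least $1-\delta$, for all $t\le T$ and all $a$,*

$$
\max\big\{|(\hat\theta_t-\theta_*)^\top a|,\ |\hat g_t(a)-g(a)|\big\}\le\omega\|a\|_{V_t^{-1}}. \tag{1}
$$

## 3 The Auditing Approach

For $\zeta\in\mathbb R^d$, let $\psi_t^\zeta(a)=\omega\,\zeta^\top V_t^{-1/2}a$. The coupled program of [GS25] is

$$
\max\ \hat\theta_t^\top a+\psi_t^\zeta(a)\quad\text{subject to}\quad \hat g_t(a)\le\psi_t^\zeta(a),\ a\in\mathcal A_t. \tag{2}
$$

Say that $\zeta$ *covers* round $t$ if $\psi^\zeta_t(a_t^*)\ge\omega\|a_t^*\|_{V_t^{-1}}$. Under (1), covering implies what [GS25] call local optimism:

$$
\hat g_t(a_t^*)\le\psi^\zeta_t(a_t^*)\qquad\text{and}\qquad\hat\theta_t^\top a_t^*+\psi_t^\zeta(a_t^*)\ge v_t. \tag{3}
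$$

Fix an integer $k\ge1$ and an overhead $\gamma\in(0,1]$. Set $J=\lceil6\log(T/\delta)\rceil$ and $p=\gamma/J$. In every round, an *audited learner* independently draws $J+k$ standard Gaussian vectors and a coin with heads probability $p$.

The first $J$ vectors define $J$ programs of the form (2). The *audit action* $b_t$ is the solution of the one with the largest value, or the default point if all are infeasible. The coin decides how the round proceeds.

- On heads, the round is an *audit*. The learner computes $b_t$ and plays it.
- On tails, the round is *lean*. The learner does not compute $b_t$, and solves at most $k$ programs.

Such a learner has budget $k+\gamma$. To measure uncertainty, define

$$
B=\sqrt d+\sqrt{2\log((J+k)T/\delta)},\qquad M_t(a)=B\omega\|a\|_{V_t^{-1}},
$$

$$
W=\frac{2B^2\omega^2}{p}\Big(2d\log(1+T/d)+\log\frac1\delta\Big),\qquad Q=\sqrt{WT}=\widetilde O\big(\sqrt{d^3T/\gamma}\big).
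$$

The next lemma, proved in §A, holds whatever the learner does in lean rounds.

**Lemma 2.** *For any audited learner, there is an event $\mathcal E$ of probability at least $1-4\delta$ on which the following hold.*

1. *Inequality (1) holds, and all the Gaussian vectors have norm at most $B$.*
2. *For every $t\le T$, $\ \hat\theta_t^\top b_t\ge v_t-M_t(b_t)$ and $\hat g_t(b_t)\le M_t(b_t)$.*
3. *Both $\sum_tM_t(a_t)^2$ and $\sum_tM_t(b_t)^2$ are at most $W$. Hence both $\sum_tM_t(a_t)$ and $\sum_tM_t(b_t)$ are at most $Q$.*

By parts 1 and 2, an audit contributes at most $4M_t(a_t)$ to $\mathbf R_T+\mathbf S_T$. It remains to design lean rounds that compete with the unseen action $b_t$.

## 4 Soft Constraint Enforcement via Audited-COLTS

### 4.1 The Balanced Noise Design

With $k$ independent Gaussian perturbations, all $k$ point away from a nonzero $a_t^*$ with probability $2^{-k}$, however large they are. Centring the draws removes this obstacle. Let $G_1,\dots,G_k$ be the last $k$ Gaussian vectors of the round. For a scale $\sigma\ge1$, set

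$$
\zeta_j=2\sigma\Big(G_j-\frac1k\sum_{l\le k}G_l\Big),\qquad j=1,\dots,k. \tag{4}
$$

**Lemma 3.** *We always have $\max_j\zeta_j^\top u\ge0$ for all $u\in\mathbb R^d$. Moreover, for each fixed $u$,*

$$
\mathbb P\big(\max_j\zeta_j^\top u<\|u\|\big)\le\sigma^{1-k}.
$$

### 4.2 Analysis of A-COLTS: Tolerance and Penalties

Lean rounds modify (2) in two ways. A tolerance $\epsilon$ keeps $b_t$ feasible whenever $M_t(b_t)\le\epsilon$. A finite penalty $\Lambda$ limits the loss of value when it does not. The scale $\sigma$ is tuned by monitoring the violation that the penalised programs accept.

> **Algorithm 1: A-COLTS$(k,\gamma,\delta)$.** Initialise $\sigma=1$ and $Z=0$. For $t=1,\dots,T$:
>
> 1. If the round is an audit, play $b_t$ and go to the next round.
> 2. Set $\Lambda=\sigma^{k+1}$ and $\epsilon=\sigma Q/T$. Form $\zeta_1,\dots,\zeta_k$ by (4).
> 3. For each $j\le k$, maximise over $\mathcal A_t$ the function
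> $$f_j(a)=\hat\theta_t^\top a+\psi_t^{\zeta_j}(a)-\Lambda\big(\hat g_t(a)-\psi_t^{\zeta_j}(a)-\epsilon\big)_+ .$$
> 4. Let $j$ index the program of largest value, and play its solution $a_t$.
> 5. Add the *slack* $s_t=(\hat g_t(a_t)-\psi_t^{\zeta_j}(a_t)-\epsilon)_+$ to $Z$. If $Z>20\sigma Q$, double $\sigma$ and reset $Z$ to $0$.

Each $f_j$ is a linear program over $\mathcal A_t$ with $m$ constraints and one nonnegative slack variable. Call a lean round *missed* if no $\zeta_j$ covers it. Using the values of $\sigma,\Lambda,\epsilon$ in force at round $t$, define

$$
Y_t=\mathbf 1\{t\text{ is lean and missed}\}\cdot\min\Big\{2,\ \frac{\Lambda M_t(b_t)^2}{4\epsilon}\Big\}.
$$

**Lemma 4.** *On $\mathcal E$, every lean round satisfies*

$$
\Delta_t(a_t)\le5\sigma M_t(a_t)+M_t(b_t)+Y_t,\qquad g(a_t)\le s_t+\epsilon+5\sigma M_t(a_t).
$$

*If the instance is $\mathcal R$-conditioned and $\sigma\ge2\Psi_k$, then also*

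$$
s_t\le\epsilon+15\sigma M_t(a_t)+4M_t(b_t).
$$

The lemma explains the exponent. Ignoring $d$ and logarithms, inflation and tolerance each cost $\sigma\sqrt T$. Missed rounds cost $\sigma^{1-k}\Lambda/\epsilon$ in total, which is also $\sigma\sqrt T$. The penalty controls the slack once $\Lambda\gtrsim\min\{\mathcal R,1/\epsilon\}$, that is, once $\sigma\gtrsim\Psi_k$.

### 4.3 Regret and Risk Bounds for A-COLTS

**Theorem 5.** *A-COLTS$(k,\gamma,\delta)$ has budget $k+\gamma$. For every $\mathcal R\in[1,\infty]$ and every $\mathcal R$-conditioned instance, with probability at least $1-5\delta$,*

$$
\mathbf R_T+\mathbf S_T\le250\,\Psi_kQ=\min\big\{\mathcal R^{\frac1{k+1}},T^{\frac1{2k+4}}\big\}\cdot\widetilde O\big(\sqrt{d^3T/\gamma}\big).
$$

The proofs for this section are in §B.

**Comparison to Prior Results.** The choice $\gamma=1/\log T$ costs only a logarithmic factor. With $1+o(1)$ programs per round, the sum of regret and risk is then $\widetilde O(\sqrt{\mathcal R\,d^3T})$. The corresponding bound for E-COLTS is $\mathcal R\cdot\widetilde O(\sqrt{d^3T})$ plus a term of order $\Gamma^{-4}$, although the leading term of its risk alone is free of $\mathcal R$. A-COLTS also avoids the context-dependent exploration policy that [GS25, §6] identify as the obstacle to a general contextual version of E-COLTS.

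## 5 Recovering the Square-Root Rate with $d$ Programs

Covering every direction of $\mathbb R^d$ takes $d+1$ open half-spaces. One fewer suffices here, because a well-estimated constraint already excludes about half of the directions.

In a lean round, write $\tilde a=B\omega V_t^{-1/2}a$, so that $M_t(a)=\|\tilde a\|$. Define $r_i\in\mathbb R^d$ by $\hat\Phi_t^ia=r_i^\top\tilde a$, and call row $i$ *resolved* if $\|r_i\|\ge4$. If no row is resolved, play a maximiser of $\hat\theta_t^\top a$ over $\mathcal A_t$.

Otherwise, let $\varrho$ be the minimum of $(\alpha^i)_+/\|r_i\|$ over resolved rows, attained at $i_0$, and let $n=r_{i_0}/\|r_{i_0}\|$. Let $w_1,\dots,w_d$ be the vertices of a centred regular simplex in $n^\perp$ with inradius $1$, so that $\|w_j\|=d-1$. (If $d=1$, take $w_1=0$.) For each $j\le d$, solve

$$
\max_{a\in\mathcal A_t}\hat\theta_t^\top a\quad\text{subject to}\quad\hat\Phi_t^ia\le\alpha^i+4\varrho+2(w_j-n)^\top\tilde a\quad\text{for all resolved }i. \tag{5}
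$$

Play the solution of largest value, or the default point if all $d$ programs are infeasible.

**Theorem 6.** *The audited learner with $k=d$ and these lean rounds has budget $d+\gamma$. On every instance, with probability at least $1-4\delta$,*

$$
\mathbf R_T+\mathbf S_T\le(2d+12)Q=\widetilde O\big(\sqrt{d^5T/\gamma}\big).
$$

The proof is in §C.

## 6 A Matching Lower Bound

Fix $k<d$. We use only the first $k+1$ coordinates, and write $(z,y)\in\mathbb R\times\mathbb R^k$ for the action $(z,\,y/(2\sqrt k),\,0,\dots,0)$. For $\rho,h\in(0,1/4]$ and $u$ on the boundary of $[-1,1]^k$, define a thin box and a version of it with one spike:

$$
D=[-\tfrac12,\tfrac12]\times[-\rho,\rho]^k,\qquad D_u=\mathrm{conv}\big(D\cup\{(h,u)\}\big).
$$

Both sets consist of actions of norm at most $1$.

**Lemma 7** (Blind spots). *For any $k$ programs, there is a $w$ with $\|w\|_\infty=1$ such that, whenever $\|u-w\|_\infty<\rho$, each of the programs has the same answer on $D_u$ as on $D$.*

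In the hard instances, the reward is $z$, and the constraint requires $z$ to be at most a small unknown linear function of $y$. The domain is usually $D$, and occasionally a random $D_u$. Spikes are too rare, and the box too thin, for the unknown function to be learned.

A learner that sees no spike must then choose. Playing $z\ge h/2$ incurs risk if there is none. Playing $z<h/2$ incurs regret if a safe spike lies in its blind spot. Balancing these two costs gives the following bound, proved in §D.

**Theorem 8.** *Let $1\le k<d$, $\gamma\in(0,1]$ and $\mathcal R\in[1,\infty]$. For every learner with budget $k+1-\gamma$, there is an $\mathcal R$-conditioned instance with one constraint, Gaussian noise and i.i.d. polytopal domains on which*

$$
\mathbb E[\mathbf R_T+\mathbf S_T]\ge\frac{\gamma^2}{5120\,k^4}\,\Psi_k\sqrt T .
$$

*For every $d$ and every budget, the lower bound $\sqrt T/4$ also holds.*

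Together, the three theorems answer the question we began with.

**Corollary 9.**

1. *Fix $d$, $m$, an integer $k\ge1$ and a budget $\kappa\in(k,k+1)$. Uniformly in $\mathcal R\in[1,\infty]$, the minimax value of $\mathbb E[\mathbf R_T+\mathbf S_T]$ over $\mathcal R$-conditioned instances is $\widetilde\Theta(\Psi_k\sqrt T)$ if $k<d$, and $\widetilde\Theta(\sqrt T)$ if $k\ge d$.*
2. *A budget of $O(\log T/\log\log T)$ suffices for $\mathbb E[\mathbf R_T+\mathbf S_T]=\widetilde O(\sqrt{d^3T})$ on all instances. Conversely, fix $C>0$ and let $d=\lceil\log T\rceil$. Any learner that guarantees $\mathbb E[\mathbf R_T+\mathbf S_T]\le(d\log T)^C\sqrt T$ on all instances has budget $\Omega_C(\log T/\log\log T)$.*

## 7 Discussion

Some form of resampling is unavoidable in contextual safe linear bandits. No constant number of programs gives $\sqrt T$ regret and risk in all dimensions, and the count used by R-COLTS is within a $\log\log T$ factor of optimal.

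The results have three limits. First, the lower bound concerns learners that access the domain through a solver, as COLTS and linear Thompson sampling do. It does not bound the running time of a learner that is given an explicit description of $\mathcal A_t$. Second, we have not optimised the powers of $d$. Third, the rate jumps at integer budgets, and we do not determine its value exactly at a jump. In particular, the optimal rate under a hard cap of $k$ programs in every round remains open. Theorem 8 applies under such a cap, but audits are unavailable.

## A The Analysis of Audits

*Proof of Lemma 2.* We exclude four events, each of probability at most $\delta$.

*Part 1.* The first event is the failure of (1). The second is that one of the $(J+k)T$ Gaussian vectors has norm above $B$. Its probability is at most $\delta$ by a union bound and the inequality $\mathbb P(\|G\|>\sqrt d+x)\le e^{-x^2/2}$.

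*Part 2.* The vector $V_t^{-1/2}a_t^*$ is fixed before the draws of round $t$. So each of the first $J$ vectors independently fails to cover the round with probability at most $\mathbb P(\mathcal N(0,1)<1)<e^{-1/6}$. The third event is that all $J$ fail in some round. It has probability at most $Te^{-J/6}\le\delta$.

Outside these three events, (3) shows that the best audit program is feasible and has value at least $v_t$. Its perturbation satisfies $|\psi_t^\zeta(b_t)|\le M_t(b_t)$ by Cauchy–Schwarz. Both inequalities in part 2 follow.

*Part 3.* The bound for $a_t$ follows from Lemma 1. For $b_t$, let $X_t=\|b_t\|^2_{V_t^{-1}}\in[0,1]$, and let $C_t$ be the indicator of an audit. Conditionally on the past, $\mathcal A_t$ and the Gaussian vectors of round $t$,

$$
\mathbb E\,e^{-C_tX_t}=1-p(1-e^{-X_t})\le e^{-pX_t/2}.
$$

Hence $\exp\big(\sum_t(pX_t/2-C_tX_t)\big)$ has expectation at most $1$. By Markov's inequality, outside a fourth event of probability at most $\delta$,

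$$
\frac p2\sum_tX_t\le\sum_tC_tX_t+\log\frac1\delta\le2d\log(1+T/d)+\log\frac1\delta .
$$

The last step uses Lemma 1 and the fact that $a_t=b_t$ in audits. Multiplying by $2B^2\omega^2/p$ gives $\sum_tM_t(b_t)^2\le W$. The bounds by $Q$ follow from Cauchy–Schwarz. ∎

## B The Analysis of A-COLTS

### B.1 The Balanced Noise Design

*Proof of Lemma 3.* The first claim holds because $\sum_j\zeta_j=0$. The second is trivial if $k=1$ or $u=0$, so assume $k\ge2$ and $\|u\|=1$.

The vector $x=(\zeta_j^\top u/(2\sigma))_{j\le k}$ is a standard Gaussian on the hyperplane $\{\sum_jx_j=0\}$. Its density there is at most $(2\pi)^{-(k-1)/2}$. Put $c=1/(2\sigma)$. The isometry $x\mapsto c\mathbf 1-x$ maps the event $\{\max_jx_j<c\}$ into the simplex $\{x'\ge0:\sum_jx'_j=kc\}$, whose $(k-1)$-volume is $\sqrt k\,(kc)^{k-1}/(k-1)!$. Since $k!\ge\sqrt{2\pi k}\,(k/e)^k$, the event has probability at most

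$$
\Big(\frac e{\sqrt{2\pi}}\Big)^kc^{k-1}\le1.09^k\,2^{1-k}\,\sigma^{1-k}\le\sigma^{1-k}.\qquad∎
$$

### B.2 A Single Lean Round

*Proof of Lemma 4.* Write $M=M_t(a_t)$ and $\mu=M_t(b_t)$, and let $F$ be the largest of the $k$ program values. On $\mathcal E$ we have $\|\zeta_j\|\le4\sigma B$, so $|\psi_t^{\zeta_j}(a_t)|\le4\sigma M$. Together with (1) and the definition of $s_t$, this gives

$$
F\le\theta_*^\top a_t+5\sigma M-\Lambda s_t,\qquad g(a_t)\le s_t+\epsilon+5\sigma M. \tag{6}
$$

The second inequality is the claimed bound on $g(a_t)$.

*Regret.* If the round is not missed, then (3) gives $F\ge v_t$, and so $\Delta_t(a_t)\le5\sigma M$.

Whether or not it is missed, Lemma 3 provides a $j$ with $\psi_t^{\zeta_j}(b_t)\ge0$. The value $f_j(b_t)$ is nondecreasing in $\psi_t^{\zeta_j}(b_t)$, so part 2 of Lemma 2 gives

$$
F\ge f_j(b_t)\ge v_t-\mu-\Lambda(\mu-\epsilon)_+. \tag{7}
$$

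The bound on $\Delta_t(a_t)$ in a missed round now follows from (6), (7), the inequality $(\mu-\epsilon)_+\le\mu^2/(4\epsilon)$, and $\Delta_t(a_t)\le2$.

*Slack.* Suppose that $\sigma\ge2\Psi_k$. We claim that

$$
\theta_*^\top a_t-v_t\le\frac\Lambda2\,(s_t+\epsilon+5\sigma M). \tag{8}
$$

If $\Psi_k=T^{1/(2k+4)}$, then $\Lambda\epsilon=\sigma^{k+2}\sqrt{W/T}\ge8$, because $W\ge1$. The left side of (8) is at most $2$, so the claim holds.

Otherwise $\Psi_k=\mathcal R^{1/(k+1)}$, and so $\Lambda\ge2\mathcal R$. If $g(a_t)\le0$, the left side of (8) is nonpositive. If $g(a_t)>0$, let $a_0\in\mathcal A_t$ witness $\mathcal R$-conditioning. By convexity, the point

$$
\frac{\Gamma(a_0)\,a_t+g(a_t)\,a_0}{\Gamma(a_0)+g(a_t)}
$$

lies in $\mathcal A_t$ and is safe, so its reward is at most $v_t$. Rearranging gives

$$
\theta_*^\top a_t-v_t\le\frac{\Delta_t(a_0)}{\Gamma(a_0)}\,g(a_t)\le\mathcal R\,g(a_t).
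$$

With (6), this proves (8).

Finally, (6) and (7) give $\Lambda s_t\le\theta_*^\top a_t-v_t+5\sigma M+(1+\Lambda)\mu$. Substitute (8), multiply by $2/\Lambda$, and use $\Lambda\ge1$. The result is $s_t\le\epsilon+15\sigma M+4\mu$. ∎

### B.3 Regret and Risk Bounds

*Proof of Theorem 5.* The budget was established in §3. If $W>T$, then $\mathbf R_T+\mathbf S_T\le4T\le4Q$. So assume $W\le T$, which gives $\max\{1,\log(1/\delta)\}\le W\le Q$. Let $\sigma_t$ be the scale at the start of round $t$, and let $\bar\sigma$ be its final value.

*The scale stays bounded.* Work on $\mathcal E$. By Lemmas 2 and 4, the slack accumulated at any scale $\sigma\ge2\Psi_k$ is at most

$$
\sigma Q+15\sigma Q+4Q\le20\sigma Q .
$$

Such a scale is therefore never doubled, and $\bar\sigma<4\Psi_k$.

*Missed rounds.* Let $\bar Y_t$ be the conditional mean of $Y_t$ given the past, $\mathcal A_t$, the coin and the first $J$ Gaussian vectors of round $t$. These determine $b_t$ and are independent of $G_1,\dots,G_k$. Lemma 3 with $u=V_t^{-1/2}a_t^*$ gives

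$$
\bar Y_t\le\sigma_t^{1-k}\cdot\frac{\sigma_t^{k+1}M_t(b_t)^2}{4\sigma_tQ/T}=\frac{\sigma_tT}{4Q}\,M_t(b_t)^2 .
$$

On $\mathcal E$, it follows that $\sum_t\bar Y_t\le\bar\sigma Q/4$.

Since $Y_t\in[0,2]$, we have $e^{Y_t/2}\le1+Y_t$. So $\exp\big(\sum_t(Y_t/2-\bar Y_t)\big)$ has expectation at most $1$. By Markov's inequality, on $\mathcal E$ and outside a further event of probability at most $\delta$,

$$
\sum_tY_t\le2\sum_t\bar Y_t+2\log(1/\delta)\le3\bar\sigma Q .
$$

*Summation.* There are four contributions to $\mathbf R_T+\mathbf S_T$.

- Audits contribute at most $4Q$.
- By Lemma 4, the regret in lean rounds is at most $5\bar\sigma Q+Q+3\bar\sigma Q$.
- There are $\log_2\bar\sigma$ rounds that trigger a doubling. Their risk is at most $2\log_2\bar\sigma\le2\bar\sigma Q$.
- In the other lean rounds, the slack at scale $\sigma$ sums to at most $20\sigma Q$, and hence to at most $40\bar\sigma Q$ over all scales. By Lemma 4, the risk in these rounds is at most $(40+1+5)\bar\sigma Q$.

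The total is at most $61\bar\sigma Q\le250\,\Psi_kQ$. ∎

## C The Analysis of the Simplex Design

*Proof of Theorem 6.* Work on $\mathcal E$ and fix a lean round. Write $b=b_t$, $\mu=\|\tilde b\|$ and $M=\|\tilde a_t\|$.

*The audit action is feasible for one of the programs.* This is clear if no row is resolved. Otherwise, Lemma 2 gives $r_{i_0}^\top\tilde b\le\alpha^{i_0}+\mu$. So $x:=n^\top\tilde b$ satisfies $x_+\le\varrho+\mu/4$.

Let $\tilde b^\perp$ be the projection of $\tilde b$ onto $n^\perp$. The simplex contains the unit ball of $n^\perp$, so $\|\tilde b^\perp\|\le\max_jw_j^\top\tilde b$. Using $|x|=-x+2x_+$, we obtain

$$
\mu\le\|\tilde b^\perp\|+|x|\le\max_j(w_j-n)^\top\tilde b+2\varrho+\mu/2 .
$$

Thus some $j$ satisfies $4\varrho+2(w_j-n)^\top\tilde b\ge\mu\ge\hat g_t(b)$, and $b$ is feasible for the $j$th program in (5).

*Regret.* It follows that $\hat\theta_t^\top a_t\ge\hat\theta_t^\top b\ge v_t-\mu$. By (1), $\Delta_t(a_t)\le M+\mu$.

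*Risk.* If row $i$ is unresolved, then

$$
\hat\Phi_t^ia_t-\alpha^i=r_i^\top(\tilde a_t-\tilde b)+(\hat\Phi_t^ib-\alpha^i)\le4M+5\mu .
$$

If row $i$ is resolved and $\hat\Phi_t^ia_t>\alpha^i$, then Cauchy–Schwarz gives $M\ge(\alpha^i)_+/\|r_i\|\ge\varrho$. Since $\|w_j-n\|\le d$, the constraint in (5) then yields $\hat\Phi_t^ia_t-\alpha^i\le(4+2d)M$. Combining the two cases with (1) gives $g(a_t)\le(2d+5)M+5\mu$.

Every round, audit or lean, therefore contributes at most $(2d+6)M_t(a_t)+6M_t(b_t)$. Summing with Lemma 2 completes the proof. ∎

## D Proof of the Lower Bound

### D.1 Blind Spots

*Proof of Lemma 7.* Consider one program $f$. Let $P\subset\mathbb R^{k+1}$ be the set of points that the solver strictly prefers to its answer on $D$. Explicitly:

- If $f$ is infeasible on $D$, then $P=\{f>-\infty\}$.
- If the answer on $D$ is $a^D$, then $P$ consists of the points $a$ for which $(f(a),a)$ lexicographically exceeds $(f(a^D),a^D)$.

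In both cases $P$ is convex, because $f$ is concave, and $P$ is disjoint from $D$. The answers on $D_u$ and $D$ agree whenever $D_u\cap P=\emptyset$.

If $P$ is empty, the answers always agree, and we set $\nu=0$. Otherwise, the separation theorem gives a nonzero linear map $L(z,y)=cz+\nu^\top y$ with

$$
\lambda:=\max_DL\le\inf_PL .
$$

Suppose that $\nu^\top w\le0$ and $\|u-w\|_\infty<\rho$. The point $(h,u-w)$ lies in the interior of $D$, so

$$
L(h,u)=L(h,u-w)+\nu^\top w<\lambda .
$$

Every point of $D_u\setminus D$ is a convex combination of $(h,u)$ and a point of $D$, with positive weight on $(h,u)$. It therefore has $L<\lambda$ and lies outside $P$. Hence $D_u\cap P=\emptyset$.

Now let $\nu_1,\dots,\nu_k\in\mathbb R^k$ be the vectors obtained in this way from the $k$ programs. Choose $w\ne0$ orthogonal to $\nu_1,\dots,\nu_{k-1}$. Pick its sign so that $\nu_k^\top w\le0$, and scale it so that $\|w\|_\infty=1$. ∎

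The argument uses only the concavity of $f$, so second-order cone programs and other convex programs have the same blind spots.

### D.2 The Hard Instances

*Proof of Theorem 8.* All noise variables below are independent standard Gaussians, and the default point is $0$.

**Step 0: the baseline.** Take $\Phi_*=0$ and $\alpha=1$. Let every domain be the segment $[-1,1]$ on the first axis, and let the reward at $z$ be $\pm z/(2\sqrt T)$. Both instances are $1$-conditioned.

The KL divergence between the two laws of the interaction is at most $1/2$. By Pinsker's inequality, so is their total variation distance. If $\bar z$ is the average action, the two expected regrets sum to

$$
\tfrac{\sqrt T}2\,(2-\mathbb E_+\bar z+\mathbb E_-\bar z)\ge\tfrac{\sqrt T}2 .
$$

This proves the bound $\sqrt T/4$, which implies the main claim when $\Psi_k<16\sqrt{k/\gamma}$. From now on, assume $\Psi_k\ge16\sqrt{k/\gamma}$.

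**Step 1: the construction.** Set

$$
\rho=\frac4{\Psi_k},\qquad\beta=\frac1k\Big(\frac\rho2\Big)^{k+1},\qquad\tau=\frac\gamma{16k^2},\qquad h=\frac\tau{\beta\rho\sqrt T}.
$$

Then $\rho\le\frac14\sqrt{\gamma/k}$. Since $\rho/2\ge T^{-1/(2k+4)}$, we have $\beta\rho\sqrt T\ge2/k$, and so $h\le1/(32k)$.

The domains are i.i.d. With probability $1-\rho^2$, $\mathcal A_t=D$. Otherwise $\mathcal A_t=D_u$, where $u$ is uniform on the boundary of $[-1,1]^k$.

Let $\mathsf E$ be the set of the $2k$ signed standard basis vectors of $\mathbb R^k$. For $e\in\mathsf E\cup\{0\}$, instance $e$ has reward $z$, level $\alpha=0$, and constraint function

$$
g_e(z,y)=\beta\,(z-h\,e^\top y).
$$

Its constraint vector has norm at most $\beta(1+2\sqrt k\,h)\le1$. The action $(-\frac12,0)$ has margin $\beta/2$ and gap at most $1$. Since $3k\le2^{k+1}$,

$$
1+\frac2\beta\le\frac3\beta=3k\Big(\frac{\Psi_k}2\Big)^{k+1}\le\Psi_k^{k+1}\le\mathcal R .
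$$

So all these instances are $\mathcal R$-conditioned. Let $\mathbb P_e$ denote the law of the interaction under instance $e$.

**Step 2: the instances are nearly indistinguishable.** Instances $0$ and $e$ differ only in the mean of the constraint feedback, by $\beta h\,e^\top y_t$. Whatever the learner does, $(e^\top y_t)^2\le\rho^2+\mathbf 1\{\mathcal A_t\ne D\}$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_e)\le\tfrac12\beta^2h^2\cdot2\rho^2T=\tau^2 .
$$

By Pinsker's inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_e$ is at most $\tau$.

**Step 3: rounds with few programs have blind spots.** Draw all of the learner's randomness in advance. Let $\mathfrak F_{t-1}$ be generated by this randomness and the first $t-1$ rounds. Given $\mathfrak F_{t-1}$, the learner's behaviour in round $t$ is a function of $\mathcal A_t$, which is independent of $\mathfrak F_{t-1}$.

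Call its behaviour on $\mathcal A_t=D$ the *null run*. Let $k_t$ be the number of programs in the null run, and let $z_t^0$ be the first coordinate of the action it plays.

Say that round $t$ is *blind to* $e\in\mathsf E$ if, given $\mathfrak F_{t-1}$, the following has probability at least $2\beta$: the domain is $D_u$ with $e^\top u=1$, and every answer agrees with the null run. The domain law is the same in all instances. Hence $k_t$, $z_t^0$ and blindness are the same functions of the history in all of them.

Suppose $k_t\le k$. Apply Lemma 7 to the programs of the null run, padded arbitrarily to $k$ programs. Choose $e\in\mathsf E$ with $e^\top w=1$. If $\|u-w\|_\infty<\rho$, then by induction over the programs, the learner asks the same questions and receives the same answers on $D_u$ as on $D$.

The spike lies on the facet $\{e^\top u=1\}$ with probability $1/(2k)$. Given this, each of its other $k-1$ coordinates is within $\rho$ of the corresponding coordinate of $w$ with probability at least $\rho/2$, independently. The event defining blindness thus has probability at least

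$$
\rho^2\cdot\frac1{2k}\Big(\frac\rho2\Big)^{k-1}=2\beta .
$$

So every round with $k_t\le k$ is blind to some $e\in\mathsf E$.

**Step 4: many rounds are blind to the true constraint.** Let $q$ be the expected fraction of rounds with $k_t\ge k+1$ under $\mathbb P_0$. The null run is the actual run with conditional probability $1-\rho^2$. The budget therefore gives $(1-\rho^2)(k+1)q\le k+1-\gamma$, and so

$$
1-q\ge\frac\gamma{k+1}-\rho^2\ge\frac\gamma{4k}.
$$

By Step 3, there is an $e\in\mathsf E$ for which the expected fraction of rounds blind to $e$ is at least $\gamma/(8k^2)=2\tau$ under $\mathbb P_0$. This fraction lies in $[0,1]$. By Step 2, its expectation under $\mathbb P_e$ is at least $\tau$.

**Step 5: blind rounds are costly.** Work under instance $e$, and condition on $\mathfrak F_{t-1}$ in a round that is blind to $e$.

- Suppose $z_t^0\ge h/2$. With probability $1-\rho^2\ge15/16$, the domain is $D$. The violation is then at least $\beta(h/2-h\rho)\ge\beta h/4$.
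- Suppose $z_t^0<h/2$. With probability at least $2\beta$, the learner plays its null action while the domain contains a point $(h,u)$ with $e^\top u=1$. This point is safe and has reward $h$, so the regret is at least $h/2$.

In both cases the round contributes at least $\beta h/5$ in conditional expectation. Combining this with Step 4,

$$
\mathbb E_e[\mathbf R_T+\mathbf S_T]\ge\tau T\cdot\frac{\beta h}5=\frac{\tau^2\sqrt T}{5\rho}=\frac{\gamma^2}{5120\,k^4}\,\Psi_k\sqrt T.\qquad∎
$$

### D.3 The Minimax Rates

*Proof of Corollary 9.* Since $\mathbf R_T+\mathbf S_T\le4T$, taking $\delta=1/(5T)$ turns Theorems 5 and 6 into bounds in expectation, at an additive cost of at most $4$.

*Part 1.* For $k<d$, use Theorem 5 with $\gamma=\kappa-k$ and Theorem 8 with $\gamma=k+1-\kappa$. For $k\ge d$, use Theorem 6 with $\gamma=\min\{1,\kappa-d\}$ and the lower bound $\sqrt T/4$. The lower bounds extend to $m>1$ by adding zero rows with level $1$.

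*Part 2.* For large $T$, take $k=\lceil\log T/\log\log T\rceil$ and $\gamma=1$ in Theorem 5. Then $\Psi_k\le T^{1/(2k)}\le\sqrt{\log T}$, which gives the upper bound.

For the converse, let the learner have budget $\kappa$, and put $k=\max\{1,\lceil\kappa\rceil\}$. If $k\ge d=\lceil\log T\rceil$, there is nothing to prove. Otherwise, Theorem 8 with $\gamma=1$ and $\mathcal R=\infty$ gives

$$
T^{1/(2k+4)}\le5120\,d^4(d\log T)^C .
$$

Taking logarithms yields $k=\Omega_C(\log T/\log\log T)$. ∎
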